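\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\Hk}{\mathcal H}
\begin{document}

\begin{frontmatter}

\title{Sharp exponents for the number of modes in approximate switched realizations from Markov parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many modes a switched linear system with dwell time $\delta$ and unrestricted order needs to reproduce a time-varying plant of order $n$ within $\eps$ in the induced $\ell_2$ norm. The plants have bounded state-space matrices that change by at most $\eta$ per sample, and a uniformly contractive state matrix. First, for every multi-input/multi-output plant with $\eta\le c\eps/\log(1/\eps)$, the least number of modes is determined, up to a factor polylogarithmic in $1/\eps$, by a weighted entropy of the first $2n+1$ Markov parameters. Second, for single-input/single-output (SISO) plants with $\eta\le c\eps$, the worst-case number has exact order $\eps^{-\alpha}$, where $\alpha=\sum_{L=1}^{2n+1}1/\lceil L/\delta\rceil$. This exponent equals $2n+1$, the exponent of gridding, precisely when $\delta\ge2n+1$. Without a dwell time it falls to a harmonic number, which grows like $\log n$. Third, for $\delta=1$ and uniformly minimal SISO plants, the worst-case order is found for every rate of variation. Fourth, the saving does not require large models: for SISO plants with $\eta\le c\eps$, order $3n$ gives an exponent below $2\alpha$, and polylogarithmic order gives $\alpha$ itself under uniform minimality. Constants depend on the dimensions, on $\delta$, and on the stability and minimality margins.
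\end{abstract}

\end{frontmatter}

\section{Introduction}

Switched linear systems (SLSs) are used to describe plants whose dynamics drift or jump, because a finite list of linear submodels is easier to estimate, store, and design for than a general time-varying model \cite{Paoletti,LauerBloch}. A linear parameter-varying (LPV) plant \cite{Toth} is commonly brought to this form by laying a grid over its operating range and assigning one submodel, or mode, to each cell. The number of cells grows exponentially with the number of quantities that vary.

Bencherki, T\"urkay, and Ak\c{c}ay \cite{BTA} showed how to pass from doubly indexed Markov parameters to a state-space SLS when the switching sequence is unknown. They locate intervals on which the data are time-invariant and cluster the models found there. The order $n$ and the number of modes are taken as known, and the least demanding of their switch detectors needs segments of $2n+1$ samples. Two questions precede any such procedure. How many modes do the Markov parameters call for? And how much of that number is caused by insisting on a dwell time?

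\subsection{Related work}

Minimizing the number of submodels under an error bound is a standard formulation for input-output models \cite{Bemporad,Ozay}, and recent work selects this number by penalization \cite{Ghareh}. In those formulations each output sample is explained by the coefficients of one submodel. Realization theory for SLSs \cite{Petreczky} minimizes the order, with the mode set given and the switching sequence treated as an input. The number of modes of a randomly switched system is studied through second moments in \cite{Sarkar}. Realization of linear time-varying (LTV) systems \cite{Shokoohi} places no limit on the number of distinct state-space matrices.

Covering a family of plants by finitely many time-invariant models is the subject of metric complexity \cite{Zames} and underlies multiple-model control \cite{Anderson}. We will see that the covering number gives the mode count of a slowly varying plant when the dwell time is at least $2n+1$, and that it can be far too large otherwise.

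Two of our tools come from other fields. The weights $1,1/2,1/3,\ldots$ are known from priority encoding \cite{Albanese} and symmetrical multilevel diversity coding \cite{Roche}. Lemma~\ref{lem:entropy} adapts the sliding-window entropy argument of Jiang, Marukala, and Liu \cite{Jiang}. Spreading a filter coefficient over periodically varying low-precision coefficients is known in digital filter design \cite{Ghanekar}. To our knowledge, neither idea has been connected with the number of modes of an SLS, and no matching bounds for the problem below were available.

\subsection{Motivation for counting modes from Markov parameters}

The Markov parameter $\hat h(k,\ell)$ of an SLS depends only on the modes active at times $\ell,\ldots,k$. The feedthrough term must therefore be stored in one mode. Under dwell time $\delta$, however, a parameter of lag $L-1$ can be shared among $\lceil L/\delta\rceil$ consecutive modes. We show that this sharing can be carried out while the plant drifts and that essentially nothing better is possible. Let
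\begin{equation}\label{alpha}
\alpha_r(\delta)=\sum_{L=1}^{r}\frac{1}{\lceil L/\delta\rceil}.
\end{equation}
For stable SISO plants whose change per sample $\eta$ is small compared with the tolerance $\eps$, the worst-case number of modes has order $\eps^{-\alpha_{2n+1}(\delta)}$. The dwell time $2n+1$ met in \cite{BTA} is thus exactly the point from which gridding is optimal. Removing the dwell time lowers the exponent from $2n+1$ to at most $1+\log(2n+1)$. For uniformly minimal SISO plants and $\delta=1$, the answer at an arbitrary rate of variation is
\[
\eps^{-\alpha}\,(1+\eta/\eps)^{2n+1-\alpha},\qquad \alpha=1+\tfrac12+\cdots+\tfrac1{2n+1}.
\]
We also obtain a formula, accurate to a polylogarithmic factor, for each individual multi-input/multi-output (MIMO) plant that varies slowly enough.

\subsection{Organization of the paper}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:real} reduces the construction of a model to the design of its switching sequence. Section~\ref{sec:count} defines an index of the Markov parameters and proves that it bounds the number of modes from below. Section~\ref{sec:design} proves the upper bound. Section~\ref{sec:worst} derives the worst-case laws, and Section~\ref{sec:order} gives models of low order. Section~\ref{sec:example} contains an example, and Section~\ref{sec:concl} concludes.

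\section{Problem formulation}\label{sec:problem}

The plant is the LTV system
\[
x(k+1)=A(k)x(k)+B(k)u(k),\qquad y(k)=C(k)x(k)+D(k)u(k),\qquad k\ge1,
\]
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^p$, and $x(1)=0$. Its Markov parameters are $h(k,k)=D(k)$ and
\[
h(k,\ell)=C(k)A(k-1)\cdots A(\ell+1)B(\ell),\qquad k>\ell .
\]
We identify $h$ with the operator $u\mapsto y$ and write $\|h\|$ for its induced $\ell_2$ norm. Every block lower triangular array satisfies
\begin{equation}\label{norm}
\sup_{k,\ell}\|h(k,\ell)\|\le\|h\|\le\sum_{i\ge0}\sup_\ell\|h(\ell+i,\ell)\| .
\end{equation}

\begin{assumption}\label{as:plant}
For some $\lambda\in(0,1)$ and all $k$, $\|A(k)\|\le\lambda$ and $\|B(k)\|,\|C(k)\|,\|D(k)\|\le1$. Each of the four matrices changes by at most $\eta\in(0,2]$ in norm from $k$ to $k+1$.
\end{assumption}

This assumption is in force throughout. The value $\eta=2$ allows arbitrary variation. A bounded, sufficiently slowly varying plant whose frozen poles stay in a fixed disc of radius less than one can be put in this form by a Lyapunov transformation and a scaling; see \cite{Desoer}.

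A \emph{model} consists of finitely many quadruples of a common order, called modes, and a switching sequence $\psi$ that selects one of them at each time. It starts at rest, and its Markov parameters are denoted by $\hat h$. Its order need not be $n$. It has \emph{dwell time} $\delta$ if every maximal interval on which $\psi$ is constant contains at least $\delta$ samples.

\begin{problem}\label{problem}
Given $h$, a tolerance $0<\eps\le1/2$, and an integer $\delta\ge1$, determine the least number $\sigma(h;\eps,\delta)$ of modes of a model with dwell time $\delta$ and $\|h-\hat h\|\le\eps$.
\end{problem}

Constants may depend on $n,m,p,\lambda,\delta$, and on the LPV family or the minimality margin where these appear. They do not depend on $\eps$, $\eta$, or the individual plant. We write $a\lesssim b$ if $a/b$ is bounded by a constant, and $a\asymp b$ if also $b\lesssim a$. The letter $c$ denotes a sufficiently small positive constant. Logarithms are natural, $H$ denotes Shannon entropy, and $\rho=(1+\lambda)/2$.

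\section{SLS realization from a prescribed switching sequence}\label{sec:real}

Write $\psi[\ell,k]$ for the word $\psi(\ell)\cdots\psi(k)$. We say that a word \emph{determines} a quantity if the quantity has the same value at all occurrences of the word. The next lemma turns any sequence whose words nearly determine the Markov parameters into a model.

\begin{lemma}\label{lem:word}
Let $\psi$ take $s$ values and let $0<\gamma<1$. Suppose that $\psi[\ell,\ell+i]=\psi[\ell',\ell'+i]$ always implies
\[
\|h(\ell+i,\ell)-h(\ell'+i,\ell')\|\lesssim\gamma\rho^i .
\]
Then some model with $s$ modes and switching sequence $\psi$ satisfies $\|h-\hat h\|\lesssim\gamma$.
\end{lemma}

\begin{proof}
Choose $R$ with $\sum_{i>R}\lambda^{i-1}\le\gamma$. For each word $x$ of length $i+1\le R+1$ that occurs in $\psi$, pick one occurrence $\psi[\ell,\ell+i]$ and put $f(x)=h(\ell+i,\ell)$. Put $f=0$ on all other words. The state has a block $\xi_x\in\mathbb R^m$ for each word of length $1,\ldots,R$. Mode $a$ acts by
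\[
y=f(a)u+\sum_xf(xa)\xi_x,\qquad \xi_a^+=u,\qquad \xi_{xa}^+=\xi_x\quad(|x|<R),
\]
and sets the remaining blocks to zero. Then $\hat h(k,\ell)=f(\psi[\ell,k])$, and (\ref{norm}) gives the claim.
\end{proof}

For a slowly varying plant, only finitely many lags have to be encoded. Let
\[
w(k)=(w_0(k),\ldots,w_{2n}(k)),\qquad w_i(k)=h(k+i,k).
\]
This vector has $\nu=mp(2n+1)$ entries in $[-1,1]$. Each $w_i$ is a product of at most $2n+1$ contractions, so
\begin{equation}\label{drift}
\|w(k+1)-w(k)\|_\infty\le(2n+1)\eta .
\end{equation}
The frozen Markov parameters are $g_0(k)=D(k)$ and $g_i(k)=C(k)A(k)^{i-1}B(k)$ for $i\ge1$. Put $G_k(z)=\sum_ig_i(k)z^i$ and $q_k(z)=\det(I-zA(k))$. Then $q_kG_k$ is a polynomial of degree at most $n$, and $|q_k(z)|\ge(1-\lambda/\rho)^n$ for $|z|\le1/\rho$.

\begin{lemma}\label{lem:frozen}
For all $\ell,\ell'\ge1$ and $i\ge0$,
\begin{align}
\|h(\ell+i,\ell)-g_i(\ell)\|&\lesssim\eta\rho^i,\label{frozen1}\\
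\|h(\ell+i,\ell)-h(\ell'+i,\ell')\|&\lesssim(\|w(\ell)-w(\ell')\|_\infty+\eta)\rho^i.\label{frozen2}
\end{align}
\end{lemma}

\begin{proof}
The two terms in (\ref{frozen1}) are products of $i+1$ factors, and corresponding factors differ by at most $i\eta$. Telescoping bounds their difference by $i(i+1)\eta\lambda^{i-2}\lesssim\eta\rho^i$.

Let $e=\|w(\ell)-w(\ell')\|_\infty+\eta$. By (\ref{frozen1}), the first $2n+1$ coefficients of $G_\ell-G_{\ell'}$ are $O(e)$. The product $q_\ell q_{\ell'}(G_\ell-G_{\ell'})$ is a polynomial of degree at most $2n$, so all its coefficients are $O(e)$. Hence $G_\ell-G_{\ell'}=O(e)$ on $|z|=1/\rho$. Cauchy's estimate and (\ref{frozen1}) give (\ref{frozen2}).
\end{proof}

Group the lags $0,\ldots,2n$ into $J=\lceil(2n+1)/\delta\rceil$ \emph{levels}, with lag $i$ in level
\[
j_i=\lceil(i+1)/\delta\rceil .
\]
For a vector $v$ indexed like $w$, let $v^j$ be its part in level $j$ and call $v^{\le j}=(v^1,\ldots,v^j)$ its $j$th prefix. Divide time into \emph{blocks} $[k_t,k_{t+1})$, where $k_t=1+(t-1)\delta$. For a mesh $\gamma\in(0,1)$, set
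\[
v(t)=\lfloor w(k_t)/\gamma\rfloor,
\]
with rounding applied entrywise.

\begin{lemma}\label{lem:block}
Let $\eta\le\gamma$. Suppose that a sequence $X(t)$ takes $s$ values and that, for every $j\le J$, the word $X(t)\cdots X(t+j-1)$ determines $v(t)^{\le j}$. Then some model with at most $2s$ modes and dwell time $\delta$ satisfies $\|h-\hat h\|\lesssim\gamma$.
\end{lemma}

\begin{proof}
On block $t$, let $\psi=(X(t),t\bmod2)$. The parity makes block boundaries visible in any word of $\psi$. A word of length $i+1$ meets at least $\lceil(i+1)/\delta\rceil$ blocks. If it occurs at $\ell$ and $\ell'$, the hypothesis and (\ref{drift}) show that $w(\ell)$ and $w(\ell')$ agree within $O(\gamma)$ at all lags up to $\min(i,2n)$. For $i\le2n$ this is the hypothesis of Lemma~\ref{lem:word}. For $i>2n$, apply (\ref{frozen2}).
\end{proof}

In all constructions we take $\gamma=\eps/M$, where the integer constant $M$ is large enough to turn an error $O(\gamma)$ into an error at most $\eps$.

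\section{Mode count estimation}\label{sec:count}

The finite set
\[
V_\eps=\{\lfloor w(k)/\eps\rfloor:k\ge1\},\qquad |V_\eps|\le(3/\eps)^\nu,
\]
records the grid cells visited by the Markov parameters. The prefixes of any finite set $V$ of such vectors form a rooted tree of depth $J$. Give each leaf the weight $W=1$, and give a node $x$ of depth $j-1$ the weight
\begin{equation}\label{nested}
W(x)=\Big(\sum_{x'\text{ child of }x}W(x')^{\,j}\Big)^{1/j}.
\end{equation}
Let $W(V)$ be the weight of the root. We call $W(V_\eps)$ the \emph{mode index}. It is computed by Algorithm~1 in the Appendix. If $\delta\ge2n+1$, it is simply $|V_\eps|$.

For positive numbers $W_a$, the maximum over probability vectors $P$ of $H(P)/j+\sum_aP_a\log W_a$ is $j^{-1}\log\sum_aW_a^j$. Induction from the leaves therefore gives
\begin{equation}\label{variational}
\log W(V)=\max_U\sum_{j=1}^J\frac1jH(U^j\mid U^{<j})=\max_U\sum_{j=1}^J\pi_jH(U^{\le j}).
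\end{equation}
Here $U$ ranges over random elements of $V$, $\pi_j=1/j-1/(j+1)$ for $j<J$, and $\pi_J=1/J$. The $\pi_j$ sum to one. Dividing the mesh by an integer $M$ splits each prefix into at most $M^\nu$ prefixes, so
\begin{equation}\label{mesh}
W(V_{\eps/M})\le M^\nu W(V_\eps).
\end{equation}

All our lower bounds rest on the following inequality.

\begin{lemma}\label{lem:entropy}
Let $Y=(Y_1,\ldots,Y_T)$, $T\ge J$, be a random word over $s$ symbols, and let $U=(U^1,\ldots,U^J)$ take finitely many values. Suppose that, for each $j\le J$ and $1\le t\le T-j+1$, the value of $Y_t\cdots Y_{t+j-1}$ leaves at most $E$ possibilities for $U^j$. Then
\[
\log s\ge\sum_{j=1}^J\frac1jH(U^j\mid U^{<j})+\frac{H(Y\mid U)-H(U)}{T}-J\log E .
\]
\end{lemma}

\begin{proof}
Extend $Y$ by a constant symbol outside $[1,T]$. For a random variable $Z$, put
\[
S_j(Z)=\sum_{t\in\mathbb Z}H(Y_t,\ldots,Y_{t+j-1}\mid Z),\qquad S_0(Z)=0 .
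\]
Submodularity of entropy, applied to two adjacent windows of length $j$ and summed over $t$, gives $S_{j+1}+S_{j-1}\le2S_j$. Hence $S_j(Z)/j$ is nonincreasing. For $j\ge T$, at least $j-T+1$ windows contain all of $Y$. Letting $j\to\infty$ shows that $S_j(Z)/j\ge H(Y\mid Z)$ for every $j$.

The difference $S_j(U^{<j})-S_j(U^{\le j})$ is the sum, over all windows, of the mutual information between the window and $U^j$ given $U^{<j}$. Every term is nonnegative. Each of the $T-j+1$ windows inside $[1,T]$ contributes at least $H(U^j\mid U^{<j})-\log E$. Therefore
\[
\frac{S_j(U^{<j})}{j}\ge\frac{T-j+1}{j}\big(H(U^j\mid U^{<j})-\log E\big)+\frac{S_{j+1}(U^{\le j})}{j+1}.
\]
Chain these inequalities for $j=1,\ldots,J$. The first left-hand side is at most $T\log s$, and the last remainder is at least $H(Y\mid U)$. Divide by $T$ and use $1/j-1/T\le(T-j+1)/(Tj)\le1$.
\end{proof}

Consider a model with $\sigma$ modes and dwell time $\delta$. Cut its switching sequence into consecutive constant \emph{pieces} with lengths between $\delta$ and $2\delta-1$. Label each piece by its mode and length, so that there are at most $\delta\sigma$ labels. If a piece starts at time $\ell$, its label and the next $j-1$ labels determine $\psi[\ell,\ell+j\delta-1]$. They consequently determine $\hat h(\ell+i,\ell)$ for all $i<j\delta$, whatever the order of the model.

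\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{as:plant} holds with $\eta\le c\eps/\log(1/\eps)$. Then $W(V_\eps)\lesssim\sigma(h;\eps,\delta)$.
\end{theorem}

\begin{proof}
Take a model with $\sigma$ modes, dwell time $\delta$, and error at most $\eps$. Let $U$ attain the maximum in (\ref{variational}) for $V_\eps$. For each $v\in V_\eps$, choose a time $\ell_v$ with $\lfloor w(\ell_v)/\eps\rfloor=v$. Set $T=J+\lceil\log|V_\eps|\rceil\lesssim\log(1/\eps)$, and let $Y$ list the labels of the first $T$ pieces starting at or after $\ell_U$.

These pieces lie within $2\delta(T+1)$ samples of $\ell_U$. By (\ref{drift}), $w$ stays within $\eps$ of $w(\ell_U)$ on them. By (\ref{norm}), any $j$ consecutive labels then locate $w(\ell_U)^j$ within $2\eps$ entrywise. Lemma~\ref{lem:entropy} applies with $s=\delta\sigma$ and $E=5^\nu$. Since $H(U)\le T$, it yields $\log(\delta\sigma)\ge\log W(V_\eps)-1-J\nu\log5$.
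\end{proof}

\subsection{Time complexity of Algorithm~1}

Given $N$ vectors $w(k)$, lexicographic sorting builds their tree in $O(\nu N\log N)$ operations, and one pass evaluates (\ref{nested}). No realization of the plant is needed.

\subsection{Robustness of Algorithm~1}

Suppose the entries of $w(k)$ are measured with errors at most $\eps$. Each true cell is then within distance one, entrywise, of a measured cell, and conversely. A prefix of one leaves at most $3^\nu$ possibilities for the same prefix of the other. By (\ref{variational}), the computed index is within a factor $3^\nu$ of $W(V_\eps)$.

\section{Switching sequence design}\label{sec:design}

We now construct a sequence that meets the hypothesis of Lemma~\ref{lem:block}. The tree may be very irregular. Moreover, a window may straddle a change of cell, in which case its symbols describe different vectors. The next lemma deals with both difficulties.

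\begin{lemma}\label{lem:code}
Let $v(t)$ take values in a finite set $V\subset\mathbb Z^\nu$, and suppose that $\|v(t)-v(t')\|_\infty\le1$ whenever $|t-t'|<J$. There is a sequence $X(t)$ with
\[
O\big(W(V)(1+\log|V|)^{\beta}\big)
\]
values such that $X(t)\cdots X(t+j-1)$ determines $v(t)^{\le j}$ for each $j\le J$. The exponent $\beta$ depends only on $J$.
\end{lemma}

\begin{proof}
\emph{Step 1: regular subtrees.} Start with the single part $V$ and process $j=J,\ldots,1$. For each leaf, count the children of its depth-$(j-1)$ ancestor in the tree of its current part. Split the part according to the integer part of the binary logarithm of this count. Leaves with the same ancestor at that depth stay together, so deeper counts are unaffected.

We obtain $\Lambda\le(1+\log_2|V|)^J$ parts $V_\tau$. In the tree of $V_\tau$, every node of depth $j-1$ has between $b_j(\tau)$ and $2b_j(\tau)$ children, for some power of two $b_j(\tau)$. By (\ref{nested}),
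\begin{equation}\label{regular}
\prod_{j=1}^Jb_j(\tau)^{1/j}\le W(V_\tau)\le W(V).
\end{equation}
Let $\tau(t)$ index the part containing $v(t)$, and call $x_j(t)=(\tau(t),v(t)^{\le j})$ a \emph{typed node} of depth $j$.

\emph{Step 2: configurations.} Fix $j$. A \emph{configuration} is a tuple
\[
(t\bmod j;\ x_j(t),\ldots,x_j(t+j-1))
\]
that occurs for some $t$. A typed node is the first node of at most $j(3^\nu\Lambda)^{j-1}$ configurations, and there are at most $|V|$ typed nodes.

The \emph{context} of a configuration is obtained by reducing each last-level vector $v(t+a)^j$ modulo $3$ and keeping everything else. The differences $v(t+a)^j-v(t)^j$ have entries in $\{-1,0,1\}$, so the context determines them. Two distinct configurations with the same context thus differ by a common nonzero translation. In particular, they differ at every position $a$. A context therefore contains at most $2b$ configurations, where $b=\min_ab_j(\tau(t+a))$.

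\emph{Step 3: colors.} For each typed node $x$ of depth $j$ and type $\tau$, and each residue $r$ modulo $j$, choose $\chi_{j,r}(x)$ independently and uniformly from $\lceil b_j(\tau)^{1/j}\rceil$ colors. The color word of a configuration is
\[
\big(\chi_{j,(t+a)\bmod j}(x_j(t+a))\big)_{0\le a<j}.
\]
Different positions use different residues. Within a context, different configurations use different nodes at each position. Their color words are therefore independent and uniform on a set of at least $b$ elements.

Say that two distinct configurations \emph{collide} if they have the same context and color word. The probability that a given configuration collides with at least $e$ others is at most $\binom{2b}{e}b^{-e}\le2^e/e!$. By a union bound, the colors can be fixed so that each configuration collides with $O(1+\log|V|)$ others.

Join two typed nodes if they are the first nodes of colliding configurations. By Step~2, this graph has no loops and has degree $O(\Lambda^{j-1}(1+\log|V|))$. Greedy coloring gives a proper vertex coloring $\zeta_j$ with at most one more color than the maximum degree.

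\emph{Step 4: the sequence.} Let $X(t)$ consist of
\[
t\bmod J!,\quad\tau(t),\quad v(t)\bmod3,\quad
\big(\chi_{j,t\bmod j}(x_j(t)),\ \zeta_j(x_j(t))\big)_{j\le J}.
\]
By (\ref{regular}), the $\chi$-components take at most $2^JW(V)$ joint values for each type. This gives the stated number of symbols.

We prove by induction on $j$ that $j$ consecutive symbols determine the whole configuration. If $j\ge2$, the two subwindows of length $j-1$ supply the $(j-1)$th prefixes at all $j$ positions. If $j=1$, no prefix is needed. The symbols thus give the context and the color word. The configurations that remain collide pairwise, and $\zeta_j$ of the first node selects one of them.
\end{proof}

The construction is listed as Algorithm~2. Together with Theorem~\ref{thm:lower}, it solves Problem~\ref{problem} for slowly varying plants up to a polylogarithmic factor.

\begin{theorem}\label{thm:main}
Suppose a MIMO plant satisfies Assumption~\ref{as:plant} with $\eta\le c\eps/\log(1/\eps)$. Then
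\[
W(V_\eps)\lesssim\sigma(h;\eps,\delta)\lesssim W(V_\eps)\,(\log(1/\eps))^{\beta},
\]
where $\beta$ depends only on $\lceil(2n+1)/\delta\rceil$. The upper bound needs only $\eta\le c\eps$.
\end{theorem}

\begin{proof}
With $\gamma=\eps/M$ and $c$ small, $(2n+1)J\delta\eta\le\gamma$. By (\ref{drift}), Lemma~\ref{lem:code} applies to $v(t)\in V_\gamma$. Lemma~\ref{lem:block} and (\ref{mesh}) give the upper bound.
\end{proof}

For LPV plants the index can be read from Jacobian ranks. Let $(A,B,C,D)(\theta)$ be polynomial in $\theta\in[0,1]^d$ and obey the norm bounds of Assumption~\ref{as:plant}. Let $d_L$ be the generic Jacobian rank of the map from $\theta$ to the first $L$ frozen Markov parameters, and put $d_0=0$.

\begin{corollary}\label{cor:lpv}
Let $0<\eta\le c\eps/\log(1/\eps)$. Over scheduling sequences for which Assumption~\ref{as:plant} holds, the supremum of $\sigma(h;\eps,\delta)$ equals $\eps^{-\alpha}$ up to a factor polylogarithmic in $1/\eps$, where
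\[
\alpha=\sum_{L=1}^{2n+1}\frac{d_L-d_{L-1}}{\lceil L/\delta\rceil}.
\]
\end{corollary}

\begin{proof}
Put $e_j=d_{\min(j\delta,2n+1)}$, so that $\alpha=\sum_j\pi_je_j$. A bounded semialgebraic set of dimension $e$ meets $O(\eps^{-e})$ cells of mesh $\eps$ \cite{Yomdin}. With (\ref{frozen1}), this shows that $V_\eps$ has $O(\eps^{-e_j})$ prefixes of depth $j$. Hence $W(V_\eps)\lesssim\eps^{-\alpha}$ by (\ref{variational}).

Conversely, take an interior point where all the ranks are maximal. Choose $e_J$ entries of the frozen Markov parameters whose differentials are independent there, with $e_j$ of them in the first $j$ levels. Their joint image contains a cube. Let $\theta$ move slowly and rest for $2n+1$ samples at a preimage of the center of each cell inside that cube. Choose one resulting element of $V_\eps$ per cell, and let $U$ be uniform on these elements. For small $\eps$, $H(U^{\le j})\ge e_j\log(c/\eps)$. Thus $\eps^{-\alpha}\lesssim W(V_\eps)$, and Theorem~\ref{thm:main} applies.
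\end{proof}

\section{Worst-case number of modes for SISO plants}\label{sec:worst}

In this section we remove the logarithmic factor for SISO plants and allow fast variation. Random colors are replaced by digits.

\begin{lemma}\label{lem:digit}
Let $j,S\ge1$ be integers, and let $a(t)$ be integers with $|a(t)|\le S$ and $|a(t+1)-a(t)|\le1$. There are a sequence $X(t)$ with at most $j3^j(2S+1)^{1/j}$ values and functions $f_0,\ldots,f_{j-1}$ such that
\begin{equation}\label{digits}
a(t)=\sum_{s=0}^{j-1}f_s(X(t+s)),\qquad t\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Set $a(t)=a(1)$ for $t<1$. Write $a(t)+S$ with $j$ digits in base $K=\lceil(2S+1)^{1/j}\rceil$. Let $X(t)$ contain $r=t\bmod j$ and digit number $r$ of each of
\[
a(t)+S,\ \ldots,\ a(t-j+1)+S .
\]
Successive digits in this list differ by $0$ or $\pm1$ modulo $K$, so there are at most $j3^{j-1}K$ symbols. Let $f_s$ be $K^r$ times entry number $s$ of the list, counting from zero, and subtract $S$ from $f_0$. As $s$ runs from $0$ to $j-1$, every digit of $a(t)+S$ enters (\ref{digits}) once.
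\end{proof}

When the plant varies quickly, Lemma~\ref{lem:frozen} is too weak, and we use Hankel matrices as in \cite{Shokoohi,BTA}. Let $m=p=1$, and define for $k>n$
\[
\Hk(k)=[h(k+a,k-1-b)]_{0\le a,b<n},\qquad
\Hk^+(k)=[h(k+1+a,k-1-b)]_{0\le a,b<n}.
\]
The plant is called \emph{uniformly minimal} if the following holds.

\begin{assumption}\label{as:min}
The least singular value of $\Hk(k)$ is at least $\kappa>0$ for all $k>n$.
\end{assumption}

Consider the quadruple
\begin{equation}\label{canon}
\check A(k)=\Hk^+(k)\Hk(k)^{-1},\quad
\check B(k)=(w_1(k),\ldots,w_n(k))^T,\quad
\check C=e_1^T,\quad\check D(k)=w_0(k),
\end{equation}
where $e_a$ is the $a$th unit vector. The matrix $\check A(k)$ uses only Markov parameters of lag at most $2n$ whose two indices lie in $[k-n,k+n]$.

\begin{lemma}\label{lem:long}
Suppose Assumptions~\ref{as:plant} and~\ref{as:min} hold. If corresponding Markov parameters of lag at most $2n$ inside $[\ell,\ell+i]$ and $[\ell',\ell'+i]$ differ by at most $\gamma$, then
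\[
|h(\ell+i,\ell)-h(\ell'+i,\ell')|\lesssim\gamma\rho^i .
\]
\end{lemma}

\begin{proof}
Only $i>2n$ needs proof. Let $\mathcal O(k)$ and $\mathcal R(k)$ be the $n$-step observability and reachability matrices at time $k$. Then $\Hk(k)=\mathcal O(k)\mathcal R(k)$ and $\Hk^+(k)=\mathcal O(k+1)A(k)\mathcal R(k)$. Hence $\mathcal O(k)^{-1}=\mathcal R(k)\Hk(k)^{-1}$ is bounded and
\[
\check A(k)=\mathcal O(k+1)A(k)\mathcal O(k)^{-1}.
\]
A product of $r$ consecutive matrices $\check A$ is therefore $O(\lambda^r)$. Moreover,
\[
h(\ell+i,\ell)=e_n^T\check A(\ell+i-n)\cdots\check A(\ell+n+1)\,(w_{n+1}(\ell),\ldots,w_{2n}(\ell))^T .
\]
Every factor uses only data inside $[\ell,\ell+i]$. Corresponding factors for the two intervals differ by $O(\gamma)$. Telescoping gives a difference $O(\gamma i\lambda^i)=O(\gamma\rho^i)$.
\end{proof}

For the lower bound, we need to prescribe the first $2n+1$ diagonals of $h$ freely.

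\begin{lemma}\label{lem:free}
There are $\bar w\in\mathbb R^{2n+1}$ and $r_0,\kappa_0>0$, depending only on $n$ and $\lambda$, with the following property. Every sequence with $\|w(k)-\bar w\|_\infty\le r_0$ and $\|w(k+1)-w(k)\|_\infty\le c\eta$ comes from a SISO plant satisfying Assumptions~\ref{as:plant} and~\ref{as:min} with $\kappa=\kappa_0$.
\end{lemma}

\begin{proof}
Fix a minimal time-invariant plant of order $n$ that meets the norm bounds strictly. Let $\bar w$ be its vector and $2\kappa_0$ the least singular value of its matrix $\Hk$. Extend the prescribed sequence by $w(k)=w(1)$ for $k<1$. Form $\Hk$, $\Hk^+$, and (\ref{canon}) from the numbers $h(\ell+i,\ell)=w_i(\ell)$. For small $r_0$, the least singular value of $\Hk(k)$ is at least $\kappa_0$.

Apply a unit impulse to (\ref{canon}) at time $\ell$. The state at time $\ell+1$ is column $0$ of $\Hk(\ell+1)$. Since $\check A\Hk=\Hk^+$, induction shows that the state at time $\ell+1+b$ is $(w_{b+1}(\ell),\ldots,w_{b+n}(\ell))^T$ for $0\le b\le n$. The first $n-1$ rows of $\check A$ shift the state upward. The first $2n+1$ outputs are thus $w_0(\ell),\ldots,w_{2n}(\ell)$.

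At $w\equiv\bar w$, a constant similarity takes (\ref{canon}) to the fixed plant. Apply this similarity at all times. The resulting matrices are Lipschitz functions of $w(k-n),\ldots,w(k)$, so Assumption~\ref{as:plant} holds when $r_0$ and $c$ are small.
\end{proof}

These lemmas yield the worst-case laws.

\begin{theorem}\label{thm:worst}
Fix $0<\kappa\le\kappa_0$. Let $\sigma_{\max}$ be the supremum of $\sigma(h;\eps,\delta)$ over SISO plants of order $n$ satisfying Assumptions~\ref{as:plant} and~\ref{as:min}. Put $\alpha=\alpha_{2n+1}(\delta)$.
\begin{enumerate}
\item[(a)] If $\eta\le c\eps$, then $\sigma_{\max}\asymp\eps^{-\alpha}$. This remains true when Assumption~\ref{as:min} is dropped.
\item[(b)] If $\delta=1$, then for every $0<\eta\le2$,
\[
\sigma_{\max}\asymp\eps^{-\alpha}(1+\eta/\eps)^{2n+1-\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound in (a).} Each entry of $v(t)$ changes by at most one per block. Encode the entry of lag $i$ by Lemma~\ref{lem:digit} with $j=j_i$, and combine the codes into one symbol. There are $O(\prod_i\gamma^{-1/j_i})=O(\eps^{-\alpha})$ symbols, and Lemma~\ref{lem:block} applies.

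\emph{Upper bound in (b).} Put $\Delta=\lceil(2n+1)\eta/\gamma\rceil\asymp1+\eta/\eps$ and write
\[
\lfloor w_i(k)/\gamma\rfloor=\Delta a_i(k)+a_i'(k),\qquad0\le a_i'(k)<\Delta .
\]
By (\ref{drift}), $a_i$ changes by at most one per sample. Also $|a_i|\lesssim1/(\gamma\Delta)$, since $\gamma\Delta\lesssim1$. Let $\psi(k)$ contain all remainders $a_i'(k)$ and, for each $i$, the digit code of $a_i$ with $j=i+1$. It takes $O(\Delta^{2n+1}(\gamma\Delta)^{-\alpha})$ values. The word $\psi[\ell,\ell+i]$ determines $\lfloor w_i(\ell)/\gamma\rfloor$ for $i\le2n$. Lemmas~\ref{lem:long} and~\ref{lem:word} finish this part.

\emph{Lower bounds.} We may assume that $\eps$ is small. Put $\Delta=1$ in (a) and $\Delta=1+\lfloor c\eta/\eps\rfloor$ in (b). For small $c$,
\[
K=\lfloor r_0/(3\eps\Delta)\rfloor\asymp1/(\eps\Delta).
\]
Fix a large integer $T$. A \emph{stretch} is an interval of $2\delta(T+1)$ samples on which
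\[
w(\ell)=\bar w+3\eps(\Delta U+F(\ell)),
\]
where $U\in\{0,\ldots,K-1\}^{2n+1}$ is constant and $F(\ell)\in\{0,\ldots,\Delta-1\}^{2n+1}$. Form one sequence containing a stretch for every choice of $U$ and $F$. Join the stretches by sufficiently slow linear interpolation, and keep the sequence constant afterwards. Lemma~\ref{lem:free} provides an admissible plant.

Take a model for it with $\sigma$ modes, dwell time $\delta$, and error at most $\eps$. Choose a stretch uniformly at random, and let $Y$ list the labels of the first $T$ pieces starting in it. These pieces lie inside the stretch. The possible values of $w_i(\ell)$ are $3\eps$ apart, so $\hat h(\ell+i,\ell)$ identifies both $U_i$ and $F_i(\ell)$. Lemma~\ref{lem:entropy} therefore applies with $E=1$.

In (b), the pieces are single samples, and $Y$ also determines $F$ at the first $T-2n$ of them. Since $F$ is independent of $U$,
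\[
H(Y\mid U)\ge(T-2n)(2n+1)\log\Delta .
\]
This inequality is trivial in (a). Letting $T\to\infty$ in Lemma~\ref{lem:entropy} gives $\delta\sigma_{\max}\ge K^\alpha\Delta^{2n+1}$, which proves both lower bounds.
\end{proof}

Part (b) shows that a restriction on $\eta$ is needed in Theorem~\ref{thm:main}. The mode index of a SISO plant is always $O(\eps^{-\alpha})$, whereas arbitrary variation can force order $\eps^{-(2n+1)}$.

\section{Realizations of low order}\label{sec:order}

The model in Lemma~\ref{lem:word} has a very large state, so the saving in modes might seem to be paid for in order. The additive form of (\ref{digits}) allows this cost to be largely avoided.

\begin{theorem}\label{thm:order}
Suppose Assumption~\ref{as:plant} holds with $\eta\le c\eps$.
\begin{enumerate}
\item[(a)] There is a model of order $n(m+2p)$ with dwell time $\delta$, error at most $\eps$, and $O(\eps^{-\omega})$ modes, where $\omega=(mp+1)\alpha_{n+1}(\delta)-1$.
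\item[(b)] If the plant is SISO and Assumption~\ref{as:min} holds, there is a model of order $O((\log(1/\eps))^{2n+3})$ with dwell time $\delta$, error at most $\eps$, and $O(\eps^{-\alpha_{2n+1}(\delta)})$ modes.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t(\ell)$ be the block containing time $\ell$. We use the facts that $t(\ell+s\delta)=t(\ell)+s$ and that $s\delta\le i$ for $s<j_i$.

(a) Write $q_k(z)=\sum_{i=0}^nq_{k,i}z^i$ and $q_k(z)G_k(z)=\sum_{i=0}^nN_{k,i}z^i$. At $k=k_t$, round these coefficients down to multiples of $\gamma$, keeping $q_{k,0}=1$. Call the results $\hat q_i(t)$ and $\hat N_i(t)$. The model is
\begin{equation}\label{arx}
y(k)=\sum_{i=0}^n\hat N_i(t(k-i))\,u(k-i)-\sum_{i=1}^n\hat q_i(t(k-i))\,y(k-i),
\end{equation}
with zero signals before time $1$. Each rounded entry changes by at most $\gamma$ per block. Encode every varying entry of lag $i$ by Lemma~\ref{lem:digit} with $j=j_i$. The combined symbol takes $O(\eps^{-\omega})$ values, and we use it as the mode on block $t$.

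By (\ref{digits}), the lag-$i$ coefficient multiplying $u(\ell)$ or $y(\ell)$ is a sum of $j_i$ terms. Term $s$ is a function of the mode at time $\ell+s\delta\le\ell+i$. Let the state hold the last $n$ inputs, the last $n$ outputs, and $n$ accumulators for pending outputs. At time $k$, for each $i$ and $s<j_i$, multiply the signal of age $s\delta$ by term $s$. Add the product, with the sign shown in (\ref{arx}), to the accumulator for $y(k-s\delta+i)$. Products due at time $k$ do not involve $y(k)$, so they are added first and $y(k)$ is read off. The remaining products are then added, and the registers shift. This realizes (\ref{arx}) with order $n(m+2p)$.

To bound the error, define arrays by $\hat Q(\ell+i,\ell)=\hat q_i(t(\ell))I_p$ and $\hat N(\ell+i,\ell)=\hat N_i(t(\ell))$ for $0\le i\le n$, and zero otherwise. Then $\hat h=\hat Q^{-1}\hat N$. We have
\[
(\hat Qh)(\ell+i,\ell)=\sum_{a=0}^{\min(i,n)}\hat q_a(t(\ell+i-a))\,h(\ell+i-a,\ell).
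\]
Replace the two factors by $q_{\ell,a}$ and $g_{i-a}(\ell)$. By (\ref{frozen1}) and $\eta\le\gamma$, the sum changes by $O(\gamma(i+1)\rho^i)$. It becomes $N_{\ell,i}$, or zero if $i>n$. Thus $\|\hat Qh-\hat N\|\lesssim\gamma$ by (\ref{norm}).

Let $Z(\ell+i,\ell)$ be $I_p$ times the $i$th Taylor coefficient of $1/q_\ell$, which is $O(\rho^i)$. The same calculation gives $\|\hat QZ-I\|\lesssim\gamma$. For small $\gamma$, $\hat Q$ thus has a right inverse of norm $O(1)$. Since $\hat Q$ is unit lower triangular, this is its causal inverse. Hence
\[
\|h-\hat h\|=\|\hat Q^{-1}(\hat Qh-\hat N)\|\lesssim\gamma .
\]

(b) For a constant vector $x\in\mathbb C^{2n+1}$, let $F_i(x)$ be the lag-$i$ Markov parameter of the time-invariant quadruple (\ref{canon}) formed from $w\equiv x$. The proof of Lemma~\ref{lem:free} shows that $F_i(x)=x_i$ for $i\le2n$.

By (\ref{drift}) and (\ref{frozen1}), the Hankel matrix of each frozen vector $\bar g(k)=(g_0(k),\ldots,g_{2n}(k))$ has least singular value at least $\kappa/2$. The corresponding $\check A$ is similar to $A(k)$ through a matrix of bounded condition number, and $F_i(\bar g(k))=g_i(k)$ for all $i$. Consequently, for some constant $r_1>0$, every $F_i$ is analytic and $O(\rho^i)$ on the polydisc of radius $r_1$ about each $\bar g(k)$.

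Choose an $r_1/4$-net of bounded cardinality among the frozen vectors. On block $t$, let the mode contain a net point within $r_1/4$ of $\bar g(k_t)$, together with the digit codes used for Theorem~\ref{thm:worst}(a). Let $P_i$ be the Taylor polynomial of $F_i$ of total degree $r=\lceil\log_2(1/\gamma)\rceil$ at that net point. On the polydisc of radius $r_1/2$, Cauchy's estimates give $|P_i-F_i|\lesssim2^{-r}\rho^i$ and bound the Lipschitz constant of $F_i$ by $O(\rho^i)$. For small $\gamma$ and $\ell$ in block $t$, the points $\gamma v(t)$ and $\bar g(\ell)$ lie in this polydisc and are $O(\gamma)$ apart. Therefore
\[
|P_i(\gamma v(t))-h(\ell+i,\ell)|\lesssim\gamma\rho^i .
\]
By (\ref{norm}), it suffices to realize $\hat h(\ell+i,\ell)=P_i(\gamma v(t(\ell)))$ for $i\le R$, and zero beyond, with $R\lesssim\log(1/\eps)$.

Write $\gamma v(t)=\sum_{s<J}x^{(s)}$ as in (\ref{digits}). Here $x^{(s)}$ is a function of the mode on block $t+s$, and its entry $i$ is zero for $s\ge j_i$. Keep one register for each pair of age and lag up to $R$. A register holds the coefficients of a polynomial of degree at most $r$ in $2n+1$ variables. At time $\ell$, load $u(\ell)P_i$ into the lag-$i$ register of age zero. At age $s\delta$, translate its argument by $x^{(s)}$. At age $i$, after any translation due then, add its value at zero to the output.

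All these operations are linear, with coefficients fixed by the current mode. For $i>2n$, every translation is complete by age $i$. For $i\le2n$, $P_i(x)=x_i$, and every translation affecting that entry is complete. The Markov parameters are thus as required, and the order is $O(R^2r^{2n+1})$.
\end{proof}

For SISO plants, part (a) has order $3n$ and an exponent less than twice the optimal one. At $\delta=1$ this exponent is at most $1+2\log(n+1)$.

\subsection{Time complexity of Algorithm~3}

Algorithm~3 lists the construction in part (a). Unlike the other two algorithms, it takes the slowly varying state-space matrices as its input. It computes one frozen transfer function per block and rounds its coefficients. Its cost is linear in the horizon, and it involves no search or clustering.

\section{Numerical example}\label{sec:example}

The mechanism can be checked by hand on the hundred plants $y(k)=g\,u(k-1)$, $g\in\{0,\ldots,99\}$. Consider the modes
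\[
A_x=0,\qquad B_x=\begin{bmatrix}1\\x\end{bmatrix},\qquad C_x=[\,x\;\;1\,],\qquad D_x=0,
\]
with $x\in\{0,1,\ldots,9\}\cup\{10,20,\ldots,90\}$. The only Markov parameter that can be nonzero is $\hat h(k+1,k)=\psi(k+1)+\psi(k)$. Alternating between $70$ and $3$, for instance, reproduces $g=73$ exactly at every sample. These $19$ modes serve all hundred plants. At least $10$ are needed, because a pair of modes determines the gain. With dwell time $2$, each gain must equal $C_xB_x$ for a single mode, and $100$ modes are needed at any order.

Table~\ref{tab} lists the exponents for slowly varying SISO plants of order three.

\begin{table}[h]
\centering
\caption{Exponent of $1/\eps$ in the number of modes for $n=3$ and $m=p=1$.}\label{tab}
\begin{tabular}{lccccccc}
\hline
Dwell time $\delta$ & 1 & 2 & 3 & 4 & 5 & 6 & $\ge7$\\
\hline
Optimal (Theorem~\ref{thm:worst}) & 2.59 & 3.92 & 4.83 & 5.5 & 6 & 6.5 & 7\\
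Order $9$ (Theorem~\ref{thm:order}) & 3.17 & 5 & 6 & 7 & 7 & 7 & 7\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

For a stable, slowly varying plant, the least number of modes in an approximate switched realization is given, up to a polylogarithmic factor, by a weighted entropy of its first $2n+1$ Markov parameters. For SISO plants, the worst case was determined up to constants for every dwell time under slow variation. Without a dwell time, it was determined for every rate of variation under uniform minimality. A dwell time of $2n+1$ raises the exponent of the mode count for slowly varying plants from order $\log n$ to order $n$.

The results concern the dependence on $\eps$, and our constants grow rapidly with $n$. The economical models reproduce the plant along their own switching sequences, and their modes need not correspond to physical operating points. We have not determined the least number of modes for an individual plant with abrupt jumps, nor the optimal exponent when the order of the model is fixed.

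\appendix
\section*{Appendix: Pseudo codes for the algorithms}

\noindent\textbf{Algorithm 1. Mode index from Markov parameters}\\
\textbf{Inputs:} the vectors $w(k)$, $\eps$, and $\delta$.
\begin{enumerate}
\item Form $V_\eps$ and its tree of prefixes.
\item Give the leaves weight one and apply (\ref{nested}) for $j=J,\ldots,1$.
\end{enumerate}
\textbf{Output:} the weight of the root.

\medskip
\noindent\textbf{Algorithm 2. Model with a near-minimal number of modes}\\
\textbf{Inputs:} $h$, $\gamma=\eps/M$, and $\delta$.
\begin{enumerate}
\item Split $V_\gamma$ into regular parts as in Lemma~\ref{lem:code}.
\item For each level, draw the colors $\chi_{j,r}$ until the collision bound holds, and compute $\zeta_j$ greedily.
\item Form $X(t)$ and set $\psi=(X(t),t\bmod2)$ on block $t$.
\item Build the modes as in Lemma~\ref{lem:word}.
\end{enumerate}
\textbf{Outputs:} the modes and $\psi$.

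\medskip
\noindent\textbf{Algorithm 3. Model of order $n(m+2p)$}\\
\textbf{Inputs:} the plant matrices, $\gamma=\eps/M$, and $\delta$.
\begin{enumerate}
\item At each time $k_t$, compute and round the coefficients of $q_{k_t}$ and $q_{k_t}G_{k_t}$.
\item Encode each varying entry of lag $i$ by Lemma~\ref{lem:digit} with $j=j_i$.
\item For each combined symbol, form the register update that realizes (\ref{arx}).
\end{enumerate}
\textbf{Outputs:} the modes and $\psi$.

\begin{thebibliography}{00}

\bibitem{Paoletti} S.~Paoletti, A.~L. Juloski, G.~Ferrari-Trecate, and R.~Vidal, ``Identification of hybrid systems: a tutorial,'' \emph{European Journal of Control}, vol.~13, pp.~242--260, 2007.

\bibitem{LauerBloch} F.~Lauer and G.~Bloch, \emph{Hybrid System Identification: Theory and Algorithms for Learning Switching Models}, Springer, 2019.

\bibitem{Toth} R.~T\'oth, \emph{Modeling and Identification of Linear Parameter-Varying Systems}, Springer, 2010.

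\bibitem{BTA} F.~Bencherki, S.~T\"urkay, and H.~Ak\c{c}ay, ``Realization of multi-input/multi-output switched linear systems from Markov parameters,'' arXiv:2106.10942, 2021.

\bibitem{Bemporad} A.~Bemporad, A.~Garulli, S.~Paoletti, and A.~Vicino, ``A bounded-error approach to piecewise affine system identification,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, pp.~1567--1580, 2005.

\bibitem{Ozay} N.~Ozay, M.~Sznaier, C.~M. Lagoa, and O.~I. Camps, ``A sparsification approach to set membership identification of switched affine systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, pp.~634--648, 2012.

\bibitem{Ghareh} Y.~Gharehmohammadlou, M.~K. Shirani Faradonbeh, M.~Khosravi, and D.~Boob, ``Stochastic optimization for switch-system identification under errors-in-variables,'' arXiv:2611.33545, 2026.

\bibitem{Petreczky} M.~Petreczky, L.~Bako, and J.~H. van Schuppen, ``Realization theory of discrete-time linear switched systems,'' \emph{Automatica}, vol.~49, pp.~3337--3344, 2013.

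\bibitem{Sarkar} T.~Sarkar, M.~Roozbehani, and M.~A. Dahleh, ``Minimal realization problems for jump linear systems,'' arXiv:1809.05948, 2018.

\bibitem{Shokoohi} S.~Shokoohi and L.~M. Silverman, ``Identification and model reduction of time-varying discrete-time systems,'' \emph{Automatica}, vol.~23, pp.~509--521, 1987.

\bibitem{Zames} G.~Zames, ``On the metric complexity of causal linear systems: $\epsilon$-entropy and $\epsilon$-dimension for continuous time,'' \emph{IEEE Transactions on Automatic Control}, vol.~24, pp.~222--230, 1979.

\bibitem{Anderson} B.~D.~O. Anderson, T.~S. Brinsmead, F.~De~Bruyne, J.~Hespanha, D.~Liberzon, and A.~S. Morse, ``Multiple model adaptive control. Part 1: Finite controller coverings,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~10, pp.~909--929, 2000.

\bibitem{Albanese} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Transactions on Information Theory}, vol.~42, pp.~1737--1744, 1996.

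\bibitem{Roche} J.~R. Roche, R.~W. Yeung, and K.~P. Hau, ``Symmetrical multilevel diversity coding,'' \emph{IEEE Transactions on Information Theory}, vol.~43, pp.~1059--1064, 1997.

\bibitem{Jiang} J.~Jiang, N.~Marukala, and T.~Liu, ``Symmetrical multilevel diversity coding and subset entropy inequalities,'' \emph{IEEE Transactions on Information Theory}, vol.~60, pp.~84--103, 2014.

\bibitem{Ghanekar} S.~P. Ghanekar, S.~Tantaratana, and L.~E. Franks, ``A class of high-precision multiplier-free FIR filter realizations with periodically time-varying coefficients,'' \emph{IEEE Transactions on Signal Processing}, vol.~43, pp.~822--830, 1995.

\bibitem{Desoer} C.~A. Desoer, ``Slowly varying discrete system $x_{i+1}=A_ix_i$,'' \emph{Electronics Letters}, vol.~6, pp.~339--340, 1970.

\bibitem{Yomdin} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics, vol.~1834, Springer, 2004.

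\end{thebibliography}
\end{document}
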